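# NEAR-EXACT CERTIFICATION OF BILEVEL MULTIPLE KERNEL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Certified Multiple Kernel Clustering (BC-MKC) gives a sufficient condition for a label to survive kernel perturbations followed by weight re-optimization. When the condition fails, nothing is learned about the label. We determine the true robustness radius, with the best accuracy exponent available in polynomial time unless P = NP. **First**, we give an explicit test that needs weaker hypotheses than BC-MKC and accepts every sample that it accepts. **Second**, for well-conditioned instances with cores of effective size $m$, we compute the radius of a sample to relative error $O(1/m)$. Below the resulting interval the label is invariant, and above it a successful attack exists. **Then**, we derive a leading-order formula for the radius. It shows that BC-MKC loses an asymptotic factor of at least $2\sqrt{2r}\,\lambda_r/\gamma$ on all these instances, where $r$ is the retained rank, $\lambda_r$ the last retained eigenvalue, and $\gamma$ the eigengap. **Finally**, we prove that relative error $m^{-1-\delta}$ is NP-hard on the same class, for every fixed $\delta>0$.

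## 1 INTRODUCTION

Multiple kernel clustering (MKC) learns a weighted sum of base kernels and reads labels from its leading eigenspace. A perturbation of the kernels moves the eigenspace and the weights together. BC-MKC (Anonymous, 2027, Theorem 2) bounds this coupled motion by a Frobenius ball around the nominal projector, and certifies the samples whose margins are large compared with that ball.

This leaves three questions: (1) *how far is the certified radius from the true one*; (2) *can an efficient verifier also establish that an attack exists*; and (3) *how accurate can any efficient verifier be*?

We answer them by writing each attack in a frame that rotates with the eigenspace it produces. The rotation preserves the attack budget and removes the usual second-order interaction between attack and eigenspace. Up to a small two-sided error, the worst margin then depends on a bounded number of linear statistics of the attack.

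The contributions are:

- **A stronger explicit certificate.** Theorem 1 contains the BC-MKC certificate. It assumes nothing about the location of the perturbed response or its active simplex face.
- **Near-exact verification.** Our main result, Theorem 2, locates the true radius within a factor $1+O(1/m)$, including re-optimization and solver residuals. For cores containing a constant fraction of the $n$ samples, the factor is $1+O(1/n)$.
- **A matching computational limit.** Theorem 3 shows that the exponent cannot be improved unless P = NP, even with one kernel and two balanced clusters.

## 2 RELATED WORK

### 2.1 Stability of Spectral and Kernel Clustering

Classical bounds control angles between eigenspaces (Davis & Kahan, 1970; Stewart, 1973). Damle & Sun (2020) give deterministic row-wise bounds, and Lin et al. (2026) use row-wise bounds for exact recovery in multi-kernel clustering. Gokavarapu et al. (2026) turn a subspace bound into a Hamming confidence set. These guarantees are one-sided.

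Optimal perturbations have been studied for other targets: subspace distance (Li et al., 2020), closing an eigengap (Andreotti et al., 2019), and split or merge events under distribution shift (Bayati et al., 2026). Yu et al. (2025) study attacks on MKC. We know of no earlier result that determines the radius of an individual spectral-clustering label to vanishing relative error in this threat model, or that gives a matching hardness bound.

### 2.2 Bilevel Certified Multiple Kernel Clustering

We use the frozen model of Anonymous (2027). The kernels $K_1,\dots,K_M\in\mathbb R^{n\times n}$ are positive semidefinite with trace one. For a family of matrices $H_j$, write $H(\beta)=\sum_j\beta_jH_j$. Fix a budget profile $b\in[0,1]^M$.

An *attack of level $\varepsilon$* is a family of symmetric matrices with $\|E_j\|\le\varepsilon b_j$. A *response* to it is a pair $(\tilde\beta,\tilde P)$ in which $\tilde P$ is a top-$r$ projector of $K(\tilde\beta)+E(\tilde\beta)$ and

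$$\tilde\beta=\Pi\big[\beta_0+\mu^{-1}\big(\operatorname{Tr}((K_j+E_j)\tilde P)\big)_j\big].\tag{1}$$

Here $\Pi$ is Euclidean projection onto the simplex, and $\beta_0$ and $\mu>0$ are fixed.

The solver supplies simplex weights $\beta$ and an orthonormal $U\in\mathbb R^{n\times r}$. Put $K=K(\beta)$ and $P=UU^\top$. Let $\gamma=\lambda_r(K)-\lambda_{r+1}(K)>0$, and let $P_0$ be the exact top-$r$ projector of $K$. The solver errors are bounded by

$$\eta_{\rm fp}\ge\big\|\beta-\Pi[\beta_0+\mu^{-1}(\operatorname{Tr}K_jP_0)_j]\big\|,\qquad \xi\ge\|P-P_0\|_F,\qquad \eta=\eta_{\rm fp}+\xi .$$

In BC-MKC the first two bounds are written $\sigma\eta_{\rm fp}$ and $2\sqrt2\sigma\eta_{\rm eig}/\gamma$.

Let $\mathcal N(u)=u/\|u\|$, with $\mathcal N(0)=0$. Set $u_\ell=U^\top e_\ell$, $\nu_\ell=\|u_\ell\|$ and $z_\ell=\mathcal N(u_\ell)$. A fixed matrix $A\in\mathbb R^{n\times k}$ with unit column sums defines the cores $g_d=\sum_\ell A_{\ell d}z_\ell$. Sample $i$ receives the label $c$ minimizing $D_{ic}=\|z_i-g_c\|^2$. We assume that $u_i$ and the nominal rows used by the cores are nonzero. A response is decoded with the same $A$.

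Define

$$D_\varepsilon=\varepsilon\|b\|_\infty,\qquad A_\varepsilon=r\varepsilon\|b\|/\mu,\qquad h_{id}=\sum_\ell(\mathbf 1\{\ell=i\}-A_{\ell d})^2/\nu_\ell^2,$$

omitting terms with zero numerator. With $\bar\kappa=\|(\|K_j\|)_j\|$, BC-MKC uses

$$\chi=\frac{2\sqrt{2r}\,\bar\kappa\,\|(\|K_j\|_F)_j\|}{\gamma\mu},\qquad R_P=\frac{2\sqrt{2r}\,\gamma^{-1}\big(D_\varepsilon+\bar\kappa(A_\varepsilon+\eta_{\rm fp})\big)+\xi}{1-\chi}.$$

Besides regularity of the clean and perturbed responses, it requires $\chi<1$, $R_P<\min_\ell\nu_\ell$, and

$$D_{id}-D_{ic}>\sum_{a\in\{c,d\}}\big(2\sqrt{D_{ia}}\,\delta_{ia}+\delta_{ia}^2\big)\quad(d\ne c),\qquad \delta_{ia}=2R_P\sqrt{h_{ia}}.\tag{2}$$

### 2.3 Preliminaries

Unmarked norms are Euclidean for vectors and spectral for matrices. Eigenvalues are listed in decreasing order.

**Margin and radius.** Fix a sample $i$ with nominal label $c$, and put

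$$\phi(u,g)=\min_{d\ne c}\big\{2\langle u,g_c-g_d\rangle-\|u\|(\|g_c\|^2-\|g_d\|^2)\big\}.$$

This is positive exactly when $u\neq0$ and $g_c$ is the unique nearest core to $\mathcal N(u)$. It is negative exactly when $u\ne0$ and another core is strictly nearer. The *robustness radius* $\rho_i$ is the infimum of the levels at which some response has $\phi(\tilde u_i,\tilde g)\le0$. The radius of the labeling on a set $S$ is $\min_{i\in S}\rho_i$.

**The $\sin2\theta$ theorem** (Davis & Kahan, 1970). Let $H$ be symmetric with $\|H\|\le h<\gamma/2$. Then $K+H$ has a unique top-$r$ projector $P'$, and its largest principal angle to $P_0$ is at most $\frac12\arcsin(2h/\gamma)$. In particular,

$$\|P'-P_0\|\le2h/\gamma.\tag{3}$$

For $h\ge\gamma/2$, inequality (3) holds trivially for every top-$r$ projector.

## 3 PROPOSED

### 3.1 Formulation

**Spectral spreads.** For $q\in\{1,r\}$, let $\kappa_q$ be the Euclidean norm of the vector with entries

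$$\sum_{a\le\min(q,n-q)}\big(\lambda_a(K_j)-\lambda_{n+1-a}(K_j)\big),\qquad j=1,\dots,M.$$

Our feedback coefficient is $\chi_*=\kappa_1\kappa_r/(\gamma\mu)$.

**Reduced response.** Put $Q=I-P$, $\Lambda=U^\top KU$ and $\mathcal T=\{X\in\mathbb R^{n\times r}:U^\top X=0\}$. On $\mathcal T$ define

$$\mathcal S_jX=XU^\top K_jU-QK_jX,\qquad \mathcal S=\sum_j\beta_j\mathcal S_j,\qquad \mathcal L_dX=\sum_\ell\frac{A_{\ell d}}{\nu_\ell}(I-z_\ell z_\ell^\top)X^\top e_\ell .$$

The last formula also applies outside $\mathcal T$. Given symmetric $F_1,\dots,F_M$, let $(\alpha,X_1)$ solve

$$\begin{aligned}X_1&=\mathcal S^{-1}\big(QK(\beta+\alpha)U+QF(\beta)U\big),\\ \beta+\alpha&=\Pi\big[\beta_0+\mu^{-1}\big(\operatorname{Tr}(U^\top(K_j+F_j)U)+2\operatorname{Tr}(X_1^\top K_jU)\big)_j\big].\end{aligned}\tag{4}$$

Then set

$$X_2=X_1+\sum_j\alpha_j\,\mathcal S^{-1}(QF_jU-\mathcal S_jX_1),\qquad \hat u=u_i+X_2^\top e_i,\qquad \hat g_d=g_d+\mathcal L_dX_1.\tag{5}$$

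The reduced worst margin and reduced radius are

$$\hat\Phi(\varepsilon)=\min_{\|F_j\|\le\varepsilon b_j}\phi(\hat u,\hat g),\qquad \hat\rho_i=\min\{\varepsilon\ge0:\hat\Phi(\varepsilon)\le0\}.\tag{6}$$

The simplex projection and the normalization of row $i$ are kept exact. An attack may therefore change the active face or turn that row through a large angle.

### 3.2 Optimization and Certification

**Assumption 1 (Nominal feedback).** *$\chi_*<1$.*

**Theorem 1 (Explicit certificate).** *Under Assumption 1, suppose that*

$$\zeta:=\frac{2D_\varepsilon+\kappa_1(A_\varepsilon+\eta_{\rm fp})}{\gamma(1-\chi_*)}<1,\qquad R_*:=\frac{\sqrt r}{2}\arcsin\zeta+\xi<\nu_i,$$

*and that*

$$\sqrt{D_{id}}-\sqrt{D_{ic}}>2R_*\big(\sqrt{h_{ic}}+\sqrt{h_{id}}\big)\qquad(d\ne c).\tag{7}$$

*Then every response at level $\varepsilon$ gives sample $i$ the label $c$. Moreover, $\chi_*\le\chi/(2\sqrt2)$, and all these conditions hold whenever BC-MKC certifies sample $i$.*

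Theorem 1 uses nominal quantities only. To obtain a converse, we consider instances whose conditioning does not deteriorate with $n$.

**Assumption 2 (Regular instance).** *There are a constant $C\ge2$ and an effective core size $m$ such that:*

1. *$2\le k\le r\le C$, $M\le C$, $\chi_*\le1-1/C$ and $\eta\le n^{-1/2}$. Each of $\gamma$, $\mu$ and $\bar b:=\beta^\top b$ is at least $1/C$.*
2. *$0\le A_{\ell d}\le1/m$, and $\nu_\ell^2\ge1/(Cn)$ whenever $A_{\ell d}>0$. Also $\|g_c-g_d\|\ge1/C$ for $d\ne c$.*
3. *The tested sample satisfies $(K_j)_{ii}\le C/n$ for all $j$.*

Necessarily $m\le n$. Condition 3 holds for every sample when the kernels have constant diagonal, and in general it fails for at most $Mn/C$ samples. No lower bound on the margin is assumed.

**Theorem 2 (Near-exact robustness radius).** *There are $C'$ and $m_0$, bounded by fixed polynomials in $C$, such that the following holds under Assumption 2 whenever $m\ge m_0$. Equations (4)–(6) are well defined, and*

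$$\boxed{\ |\rho_i-\hat\rho_i|\le w_i:=\frac{C'(\hat\rho_i+\eta)}{m}\ }\tag{8}$$

*More precisely:*

- *(Soundness.) If $\varepsilon<\hat\rho_i-w_i$, every response at level $\varepsilon$ gives sample $i$ the label $c$.*
- *(Completeness.) If $\varepsilon>\hat\rho_i+w_i$, some attack of level $\varepsilon$ has a unique response, and in that response another core is strictly nearer to sample $i$.*
- *(Efficiency.) For fixed $C$, the value $\hat\rho_i$ can be computed to additive error $2^{-B}$ with $O(B+\log n)$ kernel–vector products and $n\operatorname{poly}(B,\log n)$ further operations.*

Once the solver error satisfies $\eta\le\hat\rho_i$, the verifier abstains only on an interval of relative width $O(1/m)$. The proofs of both theorems are in Appendix A.

## 4 ANALYSIS

### 4.1 Comparison with BC-MKC

Keeping only the leading term of the reduced response gives a formula for the radius.

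**Corollary 1 (Leading-order radius).** *In the setting of Theorem 2, with $\eta=0$ and fixed $C$,*

$$\rho_i=\big(1+O(m^{-1/2})\big)\rho_i^\circ,\qquad \rho_i^\circ=\bar b^{-1}\min\{\|\Lambda x\|:\phi(u_i+x,g)\le0\}.\tag{9}$$

*If BC-MKC certifies sample $i$ at level $\varepsilon$, then*

$$\rho_i\ge\big(1-O(m^{-1/2})\big)\,2\sqrt{2r}\,\frac{\lambda_r(K)}{\gamma}\,\varepsilon.\tag{10}$$

For cores of equal norm, the minimum in (9) is explicit:

$$\rho_i^\circ=\min_{d\ne c}\frac{\langle u_i,g_c-g_d\rangle}{\bar b\,\|\Lambda^{-1}(g_c-g_d)\|}.$$

Given the nominal solution, the leading term depends on the retained eigenvalues. The gap and the regularizer $\mu$ enter only the error. Since $\lambda_r\ge\gamma$, Theorem 2 enlarges every radius certified by BC-MKC on this class by an asymptotic factor of at least $2\sqrt{2r}$. This factor is $4$ at $r=2$ and exceeds $12$ at $r=20$.

### 4.2 Optimality of the Accuracy

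**Theorem 3 (Hardness beyond $1/m$).** *Fix $\delta>0$. Approximating $\rho_i$ to relative error $m^{-1-\delta}$ is NP-hard. This holds for rational instances with $M=1$, $r=k=2$ and $n=2m+1$ whose exact nominal solution satisfies Assumption 2 with $C=6$.*

The proof, in Appendix A, uses the budget left over when a nearly optimal attack pushes row $i$ in one embedding direction. The attacker can spend the other direction on the cores. Doing so optimally requires maximizing a cubic form. Repeating the kernel gives the same result for every fixed $M$, with a suitable $C$.

### 4.3 Limitations and Future Work

*i) Constants.* We have not evaluated $C'$ or $m_0$ numerically, and the reduced problem is solved by a general decision procedure whose cost grows quickly with $r$ and $M$. We report no experiments. Theorem 1 is the fully explicit statement.

*ii) Threat model.* As in BC-MKC, attacks are arbitrary symmetric matrices. If the perturbed kernels must remain positive semidefinite, soundness persists, but we do not claim completeness.

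*iii) Bounded kernels.* The hard instances have a few large diagonal entries away from sample $i$. Better accuracy may be possible when all diagonal entries are $O(1/n)$.

## 5 CONCLUSION

On regular instances, the radius at which a fixed-core MKC label changes can be computed to relative error $O(1/m)$, even when the weights are re-optimized. No larger exponent is achievable in polynomial time unless P = NP. Outside this class, our explicit test still contains the BC-MKC certificate.

## A PROOF OF THEOREMS

We use two elementary facts. First, suppose that the nonzero eigenvalues of a symmetric matrix $Y$ form at most $\min(r,n-r)$ pairs $\pm\sigma_a$. The inequality $\operatorname{Tr}(K_jY)\le\sum_a\lambda_a(K_j)\lambda_a(Y)$, applied to $\pm Y$, gives

$$\|(\operatorname{Tr}K_jY)_j\|\le\kappa_r\|Y\|.\tag{11}$$

This covers differences of rank-$r$ projectors. It also covers $Y=XU^\top+UX^\top$ with $X\in\mathcal T$, for which $\|Y\|=\|X\|$.

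Second, for $u\ne0$, $z=\mathcal N(u)$ and every $x$,

$$\|\mathcal N(u+x)-z\|\le\frac{2\|x\|}{\|u\|},\qquad \mathcal N(u+x)=z+\frac{(I-zz^\top)x}{\|u\|}+O\Big(\frac{\|x\|^2}{\|u\|^2}\Big).\tag{12}$$

The first bound follows from the triangle inequality. The second is Taylor's theorem when $\|x\|\le\|u\|/2$, and follows from the first otherwise.

### Proof of Theorem 1

① **We first localize every response.** Each $K_j$ is within half its spectral spread of a multiple of $I$. Up to such a multiple, the perturbed fused kernel therefore differs from $K$ by at most

$$h=D_\varepsilon+\tfrac12\kappa_1\|\tilde\beta-\beta\|.$$

Nonexpansiveness of $\Pi$, inequality (11), and $|\operatorname{Tr}E_j\tilde P|\le r\varepsilon b_j$ give

$$\|\tilde\beta-\beta\|\le\eta_{\rm fp}+A_\varepsilon+\kappa_r\|\tilde P-P_0\|/\mu.\tag{13}$$

Substituting (3) yields $2h\le2D_\varepsilon+\kappa_1(\eta_{\rm fp}+A_\varepsilon)+2h\chi_*$. Hence $2h/\gamma\le\zeta$, and

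$$\|\tilde P-P_0\|\le\zeta,\qquad \|\tilde\beta-\beta\|\le d_*:=\eta_{\rm fp}+A_\varepsilon+\kappa_r\zeta/\mu.\tag{14}$$

Note that $2D_\varepsilon+\kappa_1d_*=\gamma\zeta$. This step holds for arbitrary symmetric $K_j$.

② **Next, we pass to labels, following the decoding argument of BC-MKC.** All principal angles between $\tilde P$ and $P_0$ are at most $\frac12\arcsin\zeta$. Aligned bases of subspaces with principal angles $\theta_a$ have squared Frobenius distance $\sum_a4\sin^2(\theta_a/2)$. This is at most $\sum_a\theta_a^2$, and also at most the squared Frobenius distance between the projectors. Aligning through $P_0$ gives a basis with $\|\tilde U-U\|_F\le R_*$.

Thus $\tilde u_i\ne0$. By (12) and Cauchy–Schwarz, $z_i-g_d$ moves by at most $2R_*\sqrt{h_{id}}$ for each $d$. Condition (7) therefore preserves the unique nearest core.

③ **Finally, we compare the two tests.** Positive semidefiniteness gives $\kappa_1\le\bar\kappa$ and $\kappa_r\le\sqrt r\,\|(\|K_j\|_F)_j\|$, so $\chi_*\le\chi/(2\sqrt2)$. If BC-MKC accepts, then $R_P<1$ and $\zeta\le(R_P-\xi)/\sqrt{2r}<1$. Since $\arcsin\zeta\le\pi\zeta/2$, we obtain $R_*\le R_P$.

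Condition (2) can be rewritten as

$$D_{id}-2\sqrt{D_{id}}\,\delta_{id}-\delta_{id}^2>(\sqrt{D_{ic}}+\delta_{ic})^2.$$

This forces $\sqrt{D_{id}}>\delta_{id}$, and the left side is at most $(\sqrt{D_{id}}-\delta_{id})^2$. Taking square roots proves (7). ∎

### Proof of Theorem 2

We work with $0\le\varepsilon\le C_1n^{-1/2}$, where $C_1$ is fixed in step ⑤. Put $t=\varepsilon+\eta=O(n^{-1/2})$. In steps ①–⑤, all implied constants and all lower bounds required of $m$ are polynomial in $C$ and $C_1$. The spectral and Frobenius norms of $n\times r$ matrices differ by at most $\sqrt r$, so either may be used in $O(\cdot)$.

① **We begin with the nominal operators.** Since $\|P-P_0\|\le\xi$, we have $QKU=O(\xi)$. For large $m$, we also have $\lambda_{\min}(\Lambda)-\|QKQ\|\ge3\gamma/4$. Hence

$$\mathcal S^{-1}Y=\int_0^\infty e^{sQKQ}\,Y\,e^{-s\Lambda}\,ds,\qquad \|\mathcal S^{-1}Y\|\le\frac{4}{3\gamma}\|Y\|.$$

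Because $QU=0$, we have $\|QK(\alpha)U\|\le\kappa_1\|\alpha\|/2$. Substitute the first line of (4) into the second. By (11), the resulting fixed-point map for $\alpha$ has Lipschitz constant at most $2\chi_*/3\le2/3$. Thus (4) has a unique solution, and it is $O(1)$-Lipschitz in $F$.

Since $K_j^2\preceq K_j$, condition 3 gives $\|K_je_i\|=O(n^{-1/2})$. Also $\nu_i\le\|Ke_i\|/\lambda_r(K)+\xi$. The matrix $Y_j=\mathcal S^{-1}(QK_jU)$ has norm $O(1)$ and satisfies $Y_j\Lambda=QKY_j+QK_jU$. These facts give, in turn,

$$\nu_i=O(n^{-1/2}),\qquad \|K_jQe_i\|=O(n^{-1/2}),\qquad \|Y_j^\top e_i\|=O(n^{-1/2}).\tag{15}$$

② **Next, we move to the rotating frame.** For $X\in\mathcal T$, put

$$\Omega=XU^\top-UX^\top,\qquad W_X=(I+\Omega)(I-\Omega^2)^{-1/2}.$$

This orthogonal matrix is the direct rotation of Davis & Kahan (1970). It satisfies

$$W_XU=(U+X)(I+X^\top X)^{-1/2},\qquad W_XQ=(Q-UX^\top)(I+XX^\top)^{-1/2}.\tag{16}$$

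By (14), every response has $\tilde\alpha:=\tilde\beta-\beta=O(t)$ and a basis $\tilde U=W_XU$ with $X=O(t)$. Call $F_j=W_X^\top E_jW_X$ its *rotated attack*. This family has the same level as $E$.

Conversely, *every* family $F$ of level $\varepsilon$ is the rotated attack of some response. To prove this, consider the compact convex set of pairs $(\beta',X)$ in which $\beta'$ lies in the simplex, $\|\beta'-\beta\|\le d_*$, $X\in\mathcal T$ and $\|X\|\le1$.

Given such a pair, set $E_j=W_XF_jW_X^\top$. Up to a multiple of $I$, the matrix $K(\beta')+E(\beta')$ is within $\gamma\zeta/2$ of $K$. Its top-$r$ projector $P'$ is thus unique and continuous in the pair, and $\|P'-P_0\|\le\zeta$. For large $m$, we have $\|P'-P\|\le1/\sqrt2$. So the range of $P'$ is spanned by $U+X'$ for a unique $X'\in\mathcal T$, and $\|X'\|\le1$.

Let $\beta''$ be the right side of (1) at $P'$. The estimate (13) gives $\|\beta''-\beta\|\le d_*$. By Brouwer's theorem, the map $(\beta',X)\mapsto(\beta'',X')$ has a fixed point. This is the required response.

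③ **We now compare a response with its reduced response.** Put $B=QK(\tilde\beta)U=O(t)$. Invariance of the range of $\tilde U$ means that

$$QW_X^\top\big(K(\tilde\beta)+E(\tilde\beta)\big)W_XU=0.$$

By (16), this is the exact identity

$$\mathcal SX+\sum_j\tilde\alpha_j\mathcal S_jX=B-XB^\top X+(I+XX^\top)^{1/2}\,QF(\tilde\beta)U\,(I+X^\top X)^{1/2}.$$

It is the Riccati equation for an invariant subspace (Stewart, 1973), but in this frame it has no term bilinear in $F$ and $X$. Consequently,

$$\mathcal SX=QK(\beta+\tilde\alpha)U+QF(\beta)U+\sum_j\tilde\alpha_j(QF_jU-\mathcal S_jX)+O(t^3).\tag{17}$$

Furthermore, $\operatorname{Tr}E_j\tilde P=\operatorname{Tr}U^\top F_jU$ exactly, and

$$\operatorname{Tr}K_j\tilde P=\operatorname{Tr}U^\top K_jU+2\operatorname{Tr}X^\top K_jU+O(t^2).$$

Thus $(\tilde\alpha,X)$ solves (4) up to $O(t^2)$. The contraction in step ① gives $\tilde\alpha-\alpha=O(t^2)$ and $X-X_1=O(t^2)$. In particular, $\alpha$ and $X_1$ are $O(t)$. Comparing (17) with (5),

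$$X-X_2=\sum_j(\tilde\alpha_j-\alpha_j)Y_j+O(t^3).$$

Take row $i$ and use (15) and (16). We obtain

$$\tilde u_i=\hat u+O(n^{-1/2}t^2+t^3)=\hat u+O(t/n).\tag{18}$$

For the cores, condition 2 gives $A_{\ell d}/\nu_\ell^2\le Cn/m$. By Cauchy–Schwarz, $\|\mathcal L_dY\|\le\sqrt{Cn/m}\,\|Y\|_F$. Apply (12) to each row of $\tilde U-U=X_1+O(t^2)$ and sum:

$$\tilde g_d=\hat g_d+O(nt^2/m),\qquad \hat g_d=g_d+O(t\sqrt{n/m}).\tag{19}$$

On the region $\|u\|=O(n^{-1/2})$, $\|g_d\|=O(1)$, the function $\phi$ is $O(1)$-Lipschitz in $u$ and $O(n^{-1/2})$-Lipschitz in $g$. The true and reduced margins therefore differ by $O(t/n+\sqrt n\,t^2/m)=O(t/m)$.

Let $\Phi(\varepsilon)$ be the infimum of the true margin over all responses at level $\varepsilon$. The two directions of step ② give

$$|\Phi(\varepsilon)-\hat\Phi(\varepsilon)|\le C_2(\varepsilon+\eta)/m.\tag{20}$$

④ **We show that additional budget lowers the reduced margin at a definite rate.** With $c_0=C^{-4}/8$, we claim that

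$$\hat\Phi(\varepsilon+h)\le\hat\Phi(\varepsilon)-c_0h\qquad(0\le\varepsilon\le\varepsilon+h\le C_1n^{-1/2}).\tag{21}$$

Choose $F$ and a competitor $d$ attaining $\hat\Phi(\varepsilon)$. Put $v=g_c-g_d$, $w=v/\|v\|$, $q=Qe_i$, and

$$G=-\big(qw^\top\Lambda U^\top+U\Lambda wq^\top\big).$$

Since $q\perp U\Lambda w$, we have $\|G\|\le1$. The family $F_j+hb_jG$ thus has level $\varepsilon+h$. By (15), $\mathcal S(qw^\top)=qw^\top\Lambda+O(n^{-1/2})$, and hence

$$\mathcal S^{-1}(QGU)=-e_iw^\top+O(n^{-1/2}).$$

Under this change of $F$, both $\alpha$ and $X_1$ move by $O(h)$, and $X_2-X_1$ moves by $O(hn^{-1/2})$. By (15), the change in $\alpha$ contributes only $O(hn^{-1/2})$ to row $i$ of $X_1$. So $\hat u$ moves by $-h\bar bw+O(hn^{-1/2})$, while $\hat g$ moves by $O(h\sqrt{n/m})$.

Since $\hat g=g+O(m^{-1/2})$, the margin against $d$ falls by at least

$$h\bar b\,\big(2\|v\|-\big|\|g_c\|^2-\|g_d\|^2\big|\big)-O(hm^{-1/2}).$$

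The cores lie in the unit ball, so $\|g_c+g_d\|^2\le4-\|v\|^2$. The bracket is therefore at least $\|v\|(2-\sqrt{4-\|v\|^2})\ge\|v\|^3/4$. This proves (21) for large $m$.

⑤ **We convert the margin estimate into a radius estimate.** At level zero, $\|\hat u\|=O(n^{-1/2})$. Thus $\hat\Phi(0)\le C_0n^{-1/2}$, with $C_0$ independent of $C_1$. Fix $C_1=2C_0/c_0+2$. The function $\hat\Phi$ is continuous, so (21) shows that $\hat\rho_i$ exists and is at most $(C_0/c_0)n^{-1/2}$. Within the working range,

$$\hat\Phi(\varepsilon)\ge c_0(\hat\rho_i-\varepsilon)\ \ \text{for }\varepsilon<\hat\rho_i,\qquad \hat\Phi(\varepsilon)\le-c_0(\varepsilon-\hat\rho_i)\ \ \text{for }\varepsilon>\hat\rho_i.\tag{22}$$

Take $C'=4C_2/c_0$ and $m\ge C'$, so that $\hat\rho_i+w_i<C_1n^{-1/2}$. By (20) and (22), $\Phi$ is positive below $\hat\rho_i-w_i$ and negative immediately above $\hat\rho_i+w_i$. An attack remains admissible at all higher levels. This proves soundness, the existence of a successful attack, and (8).

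It remains to show that the response to this attack is unique. The attack changes $\kappa_1$ and $\kappa_r$ by $O(t)$, and the gap at its response is $\gamma+O(t)$. The perturbed model therefore satisfies Assumption 1 at that response. Applying (14) to this model, with zero budget and zero residuals, proves uniqueness.

⑥ **Finally, we compute the reduced radius.** Put $Z_j=\mathcal S^{-1}(QF_jU)$. The quantities $\alpha,\hat u,\hat g$ depend on $F_j$ only through

$$\operatorname{Tr}U^\top F_jU,\qquad \operatorname{Tr}Z_j^\top K_lU,\qquad Z_j^\top e_i,\qquad (\mathcal S^{-1}\mathcal S_lZ_j)^\top e_i,\qquad \mathcal L_dZ_j,$$

for $l\le M$ and $d\le k$. These are $1+M+r+Mr+kr$ scalar functionals, each of the form $\operatorname{Tr}(Y^\top F_jU)$. Since $\mathcal S$ and $\mathcal S_l$ are self-adjoint on $\mathcal T$, each $Y$ costs at most two solves with $\mathcal S$. The coefficients that do not involve $F$ cost a bounded number of further solves.

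Collect the columns of $U$ and of these matrices $Y$ in a matrix $J$. Its width is bounded in terms of $C$. Each functional is a sum of entries of $H_j=J^\top F_jJ$. As $F_j$ varies, $H_j$ ranges exactly over the symmetric matrices satisfying

$$-\varepsilon b_jJ^\top J\preceq H_j\preceq\varepsilon b_jJ^\top J.$$

For the converse inclusion, take $F_j=(J^+)^\top H_jJ^+$, where $J^+$ is the pseudoinverse.

Express $\Pi$ by its optimality conditions and $\|\hat u\|$ by an auxiliary variable. The statement $\hat\Phi(\varepsilon)\le0$ becomes an existential sentence over the reals, with boundedly many variables and polynomials of bounded degree. Such sentences can be decided in time polynomial in the bit length of their coefficients (Renegar, 1992). Bisection then finds $\hat\rho_i$.

The spectrum of $\mathcal S$ lies in $[3\gamma/4,1]$. The iteration $X\leftarrow X+Y-\mathcal SX$ therefore solves $\mathcal SX=Y$ to $B'$ bits with $O(B'+\log n)$ kernel–vector products. Errors of size $2^{-B'}$ in $J$ and in the other coefficients change $\hat\Phi$ by at most $2^{-B'}\operatorname{poly}(n)$, because (4) remains a contraction. By (22), $B'=B+O(\log n)$ suffices. ∎

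### Proof of Corollary 1

① **We isolate the leading term.** With $\eta=0$, we have $X_1=\sum_j\alpha_jY_j+Z$, where $Z\Lambda=QKZ+QF(\beta)U$. By (15) and $X_2-X_1=O(\varepsilon^2)$,

$$\hat u=u_i+\Lambda^{-1}U^\top F(\beta)Qe_i+O(\varepsilon n^{-1/2}).$$

The vector $U^\top F(\beta)Qe_i$ ranges over the whole ball of radius $\varepsilon\bar b\|Qe_i\|$, and $\|Qe_i\|=1-O(1/n)$. Together with (19), this gives

$$\hat\Phi(\varepsilon)=\min_{\|\Lambda x\|\le\varepsilon\bar b}\phi(u_i+x,g)+O(\varepsilon m^{-1/2}).$$

By (22), $\rho_i^\circ=(1+O(m^{-1/2}))\hat\rho_i$. Now (8) gives (9).

② **We bound the loss of BC-MKC.** Suppose that it certifies level $\varepsilon$, and let $\|x\|\le(1-1/m)R_P$. Then $u_i+x\neq0$. Since $h_{id}\ge(1-1/m)^2/\nu_i^2$, inequality (12) gives $\|\mathcal N(u_i+x)-z_i\|\le\delta_{id}$ for every $d$. Condition (2) implies $\phi(u_i+x,g)>0$.

Hence $\bar b\rho_i^\circ\ge(1-1/m)\lambda_r(K)R_P$. Finally, $R_P\ge2\sqrt{2r}\,\varepsilon\bar b/\gamma$, which proves (10). ∎

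### Proof of Theorem 3

We reduce from computing the clique number $\omega$ of a graph with $N$ vertices and edge set $\mathcal E$. We may assume that $N$ is large. Put

$$p=N+|\mathcal E|\le N^2,\qquad \tau=N^{-6},\qquad m=N^{\lceil44+16/\delta\rceil}.$$

All implied constants in this proof are absolute.

① **We encode the clique number in a subspace.** The Motzkin–Straus theorem states that the maximum of $\sum_{uv\in\mathcal E}\pi_u\pi_v$ over probability vectors $\pi$ is $(1-1/\omega)/2$. Following Nesterov (2003), take $a\in\mathbb R^p$ indexed by vertices and edges. Cauchy–Schwarz in the edge variables gives

$$\max_{\|a\|=1}\sum_{uv\in\mathcal E}a_ua_va_{uv}=\frac{2}{3\sqrt3}\sqrt{\frac{1-1/\omega}{2}}.$$

Build a matrix $W$ with $p$ columns. For each edge $uv$, include four rows supported on the coordinates $(u,v,uv)$, with entries

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$

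These rows sum to zero and contribute $4I_3$ to $W^\top W$. The cubes of their linear forms sum to $24a_ua_va_{uv}$. Append pairs of opposite coordinate vectors until $W^\top W=4NI$. There are then at most $4Np\le m$ rows.

Index the samples by two sets $I_+,I_-$ of size $m$ and one further index $i$. Place the rows of $W$ inside $I_+$, and set all other rows to zero. Let $\mathcal G$ be the range of $W$, with projector $P_{\mathcal G}=WW^\top/(4N)$. Then

$$\mathrm{val}:=\max_{x\in\mathcal G,\ \|x\|=1}\sum_\ell x_\ell^3=N^{-3/2}\sqrt{\tfrac23(1-1/\omega)}.\tag{23}$$

Different clique numbers give values at least $N^{-7/2}/3$ apart.

② **Next, we define the instance.** Let $V\in\mathbb R^{n\times2}$ have rows $v_\ell=(1,\pm1)$ on $I_\pm$ and $v_i=(1,\tau)$. We treat individual rows as column vectors. Then $V^\top W=0$ and $V^\top V=2mI+v_iv_i^\top$. Put

$$U=V(V^\top V)^{-1/2},\qquad P=UU^\top,\qquad K=\tfrac13\big(P+P_{\mathcal G}/p\big).$$

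The two cores are the uniform averages over $I_+$ and $I_-$. Take $b=1$ and $\mu=4$.

The kernel is rational, positive semidefinite, of trace one, and computable in polynomial time. It has $\gamma\ge1/6$, $\chi_*\le1/3$ and $K_{ii}\le1/n$. The core rows have $\nu_\ell^2\ge1/n$, and the cores are within $O(1/m)$ of $\bar g_\pm=(1,\pm1)/\sqrt2$. So Assumption 2 holds with $C=6$, and sample $i$ has label $+$.

③ **We compute the exact cost of reaching a subspace.** Every subspace near the range of $P$ has a basis

$$\tilde U=U\Big(I-\frac{Z^\top Z}{2m}\Big)^{1/2}+\frac{Z}{\sqrt{2m}},\qquad Z=[x,y],\quad V^\top Z=0.$$

By (3), responses with $3\sqrt{2m}\,\varepsilon\le2\tau$ have $\|Z\|\le8\tau$. We restrict to such $Z$.

Put $\tilde Q=I-\tilde P$. Any attack producing $\tilde P$ has norm at least $\|\tilde QK\tilde P\|$. The classical backward-error choice $E=-\tilde QK\tilde P-\tilde PK\tilde Q$ attains this norm (cf. Kahan et al., 1982). It makes $\tilde P$ the top projector, because $\|\tilde P-P\|$ is small compared with $\gamma$.

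Let $L=I-3K$. This matrix vanishes on the range of $P$ and equals $I-P_{\mathcal G}/p$ on its complement. The scaled cost $e(Z)=3\sqrt{2m}\,\|\tilde QK\tilde P\|$ satisfies

$$e(Z)^2=\lambda_{\max}\Big(Z^\top L^2Z-\frac{(Z^\top LZ)^2}{2m}\Big).\tag{24}$$

Write $\varphi(Z)=\sqrt{2m}\,\phi(\tilde u_i,\tilde g)/(2\sqrt2)$. Then $3\sqrt{2m}\,\rho_i=\inf\{e(Z):\varphi(Z)\le0\}$, provided this infimum is below $2\tau$. Step ⑥ verifies that it is.

④ **We expand the margin.** Put $\Sigma=v_iv_i^\top+Z^\top Z$ and $Z_\ell=(x_\ell,y_\ell)$. The displacement of a scaled row is

$$(s_\ell,t_\ell):=\sqrt{2m}\,\tilde u_\ell-v_\ell=Z_\ell-\frac{\Sigma v_\ell}{4m}+O(m^{-2}).$$

The constraint $V^\top Z=0$ gives

$$\sum_{\ell\in I_\pm}(s_\ell,t_\ell)=-\frac{1\pm\tau}{2}Z_i-\frac14\Sigma\binom{1}{\pm1}+O(1/m).\tag{25}$$

Hence (12) yields $\tilde g_\pm=\bar g_\pm+O(1/m)$, and

$$\varphi(Z)=\tau+y_i+O(1/m).\tag{26}$$

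Call $Z$ *critical* if $y=-\tau e_i+O(m^{-1/2})$ and $x_i=O(m^{-1/2})$. For critical $Z$, the scaled row $u=\sqrt{2m}\,\tilde u_i$ equals $(1,0)+O(m^{-1/2})$. Its second coordinate is

$$u_2=\tau+y_i-\frac{\tau+2\tau^3}{4m}+O(m^{-3/2}).$$

Define

$$f(s,t)=2^{-1/2}\big\langle(1,0)-\bar g_+,\ \mathcal N(1+s,1+t)-\bar g_+\big\rangle.$$

Expanding $\phi$ in $\tilde g_\pm-\bar g_\pm$, and reflecting the second coordinate on $I_-$, gives

$$\varphi(Z)=u_2+\frac1m\Big(\sum_{I_+}f(s_\ell,t_\ell)-\sum_{I_-}f(s_\ell,-t_\ell)\Big)+O(m^{-3/2}).$$

The linear part of $f$ is $(s-t)/4$. By (25), it contributes $-\tau/4+O(m^{-1/2})$ to the bracket. The terms containing $\Sigma$ cancel because $\Sigma$ is symmetric.

The nonlinear part of $f$ has gradient $O(|s|+|t|)$. Since $\sum_{\ell\ne i}y_\ell^2=O(1/m)$, replacing its arguments by $(x_\ell,0)$ changes the bracket by $O(m^{-1/2})$. Using $(1+s+s^2/2)^{-1/2}=1-s/2+s^2/8+s^3/16+O(s^4)$, we find

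$$\psi(s):=\frac s4-f(s,0)=c_2s^2-c_3s^3+O(s^4),\qquad c_2=\frac{3-\sqrt2}{16},\quad c_3=\frac{3-2\sqrt2}{32}.$$

Both coefficients are positive. With $\Psi(x)=\sum_{I_+}\psi(x_\ell)-\sum_{I_-}\psi(x_\ell)$, every critical $Z$ satisfies

$$\varphi(Z)=\tau+y_i-\frac1m\Big(\frac{\tau+\tau^3}{2}+\Psi(x)\Big)+O(m^{-3/2}).\tag{27}$$

⑤ **We bound the cost of a successful attack from below.** Suppose that $\varphi(Z)\le0$ and $e(Z)\le\tau+1/m$. By (24), $\|LZ\|\le\tau+O(1/m)$. Row $i$ of $LZ$ is $Z_i$, and (26) gives $-y_i\ge\tau-O(1/m)$. Comparing this entry with the norms of its row and column gives

$$y_i=-\tau+O(1/m),\qquad x_i^2=O(1/m),\qquad \|Ly-y_ie_i\|^2=O(1/m).$$

Since $Ly-y_ie_i=(I-P_{\mathcal G}/p)(y-y_ie_i)$, the matrix $Z$ is critical.

Now $y_i=\langle Qe_i,Ly\rangle$, so $\|Ly\|^2\ge y_i^2/(1-P_{ii})$. Here $P_{ii}=(1+\tau^2)/(2m)+O(m^{-2})$. Also $Z^\top Ly=(0,\tau^2)+O(\tau m^{-1/2})$. The second diagonal entry of the matrix in (24) therefore gives

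$$e(Z)^2\ge y_i^2+\frac{\tau^2}{2m}-O(\tau m^{-3/2}).$$

Taking square roots and using (27),

$$e(Z)\ge\tau-\frac1m\Big(\frac\tau4+\frac{\tau^3}{2}+\Psi(x)\Big)-O(m^{-3/2}).\tag{28}$$

To bound $\Psi$, put $T=\tau/(1-1/p)$ and write $x=P_{\mathcal G}x+x'$. From $\|Lx\|\le\tau+O(1/m)$ we obtain

$$\|P_{\mathcal G}x\|\le T+O(1/m),\qquad \|x\|^2\le T^2-2\|x'\|^2/p+O(1/m).$$

Replacing $x$ by $P_{\mathcal G}x$ changes the cubic part of $\Psi$ by $O(\tau^2\|x'\|)$. Thus

$$\Psi(x)\le c_2T^2+c_3T^3\,\mathrm{val}-\frac{2c_2}{p}\|x'\|^2+O\big(\tau^2\|x'\|+\tau^4+1/m\big).$$

Maximizing over $\|x'\|$ yields

$$\Psi(x)\le c_2T^2+c_3T^3\,\mathrm{val}+O(p\tau^4+1/m).\tag{29}$$

⑥ **We construct a matching attack.** Let $x^*$ attain (23), and take

$$x=-(1-m^{-1/2})Tx^*,\qquad y=-\frac{\sigma\,Qe_i}{1-P_{ii}},\qquad \sigma=\tau-\frac1m\Big(\frac{\tau+\tau^3}{2}+\Psi(x)\Big)+C_3m^{-3/2}.$$

For any fixed $C_3$ and large $N$, we have $|\sigma-\tau|\le1/m$. So $Z$ is critical, with constants independent of $C_3$, and $y_i=-\sigma$. By (27), a sufficiently large absolute $C_3$ gives $\varphi(Z)<0$. Moreover,

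$$\Psi(x)=c_2T^2+c_3T^3\,\mathrm{val}+O(\tau^4+m^{-1/2}).$$

The vectors $x$ and $y$ are orthogonal eigenvectors of $L$, so the matrix in (24) is diagonal. Its first entry is at most $(1-m^{-1/2})^2\tau^2\le\sigma^2$. Its second entry is $\sigma^2+\tau^2/(2m)+O(\tau m^{-2})$, which is larger. Hence $e(Z)=\sigma+\tau/(4m)+O(m^{-3/2})$.

This cost is below $\tau+1/m$, so the restrictions in steps ③ and ⑤ lose nothing. Combining it with (28) and (29) gives

$$3\sqrt{2m}\,\rho_i=\tau-\frac1m\Big(\frac\tau4+\frac{\tau^3}{2}+c_2T^2+c_3T^3\,\mathrm{val}+O(p\tau^4+m^{-1/2})\Big).\tag{30}$$

⑦ **Finally, we recover the clique number.** Every main term on the right of (30) other than $\mathrm{val}$ is known. An approximation of $\rho_i$ with relative error $m^{-1-\delta}$ therefore determines $\mathrm{val}$ up to

$$O\big(p\tau+\tau^{-3}m^{-1/2}+\tau^{-2}m^{-\delta}\big)=O(N^{-4}).$$

For large $N$, this is less than half the separation $N^{-7/2}/3$ between the possible values in (23). The approximation thus determines $\omega$ in polynomial time. ∎
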